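# Clique partitioning with arbitrary submodular cost

Claude

*Autonomous unpublished manuscript*

**Keywords:** Partition into cliques; Submodular functions; Cardinality constraint; Value oracle; Hardness of approximation

**Abstract.** We study how to split an $n$-node graph into cliques of at most $B$ nodes at minimum total cost, when the cost is an arbitrary non-negative submodular function given by a value oracle. We give a deterministic polynomial-time algorithm that turns an $\alpha$-approximate solution of the problem without size bound into an $O(\alpha+\sqrt{\alpha n})$-approximate solution. For complete graphs this is an $O(\sqrt n)$-approximation, and with polynomially many queries a factor $\Omega(\sqrt{n/\log n})$ is unavoidable. If a $\beta$-approximation for complete graphs is supplied as a subroutine, the factor $O(n^{1/3})$ is achievable for constant $\alpha$ and $\beta$. For every fixed $\beta>1$ this is optimal up to a logarithmic factor among methods that make polynomially many calls on subsets of the instance. The lower bounds answer two questions of Correa and Megow in the negative.

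## 1. Introduction

An instance of the problem $\mathrm{PCliq}(G,f,B)$ consists of a graph $G=(V,E)$ with $n$ nodes, a cost function $f\colon 2^V\to\mathbb R_{\ge0}$, and a positive integer $B$. We seek a partition of $V$ into cliques of at most $B$ nodes whose costs have the smallest possible sum. Unless stated otherwise, $f$ is accessed through a value oracle. The problem has two natural relaxations. Dropping the size bound gives $\mathrm{PCliq}(G,f,\infty)$, and dropping the graph gives $\mathrm{PCliq}(K_V,f,B)$, where $K_V$ is the complete graph on $V$.

The first relaxation contains graph coloring and is therefore NP-hard to approximate within $n^{1-\varepsilon}$ [1]. Most work has thus concentrated on special graph classes and cost functions, above all the maximum weight [2–4]. Whole classes of cost functions were treated by Gijswijt, Jost and Queyranne [5] and by Fukunaga, Halldórsson and Nagamochi [6], in both cases without a size bound.

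Correa and Megow [7] showed that the size bound is cheap when $f$ is *value-monotone submodular*. Their two-phase algorithm takes an $\alpha$-approximate solution of the first relaxation and then solves the second relaxation inside each clique. The result is an $(\alpha+1)$-approximation. They named general submodular costs as the long-term goal and asked two questions. Does the problem on complete graphs have a constant approximation factor $\beta$ for submodular costs? If so, can factors $\alpha$ and $\beta$ for the two relaxations be combined into a factor $g(\alpha,\beta)$?

The closest results for general submodular functions are due to Svitkina and Fleischer [8]. They obtained the order $\sqrt{n/\log n}$ for submodular sparsest cut and load balancing; see also [9], and [10] for a recent result on linear ordering. For balanced cuts and for minimization under a cardinality constraint, the algorithms in [8] relax the size constraint, and they produce a single set. Partitions with a prescribed number of parts and no size bound are studied in [11–13]. We know of no earlier guarantee sublinear in $n$ for our problem with general submodular costs, even on complete graphs.

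**Our results.** We treat all non-negative submodular costs, assuming neither monotonicity nor symmetry. Both questions have a negative answer, and in both cases we determine the correct power of $n$.

Our main result is a deterministic polynomial-time $O(\sqrt n)$-approximation for complete graphs that obeys the size bound exactly (Theorem 12). On an arbitrary graph it lets us turn an $\alpha$-approximate solution without size bound into an $O(\alpha+\sqrt{\alpha n})$-approximate solution (Theorem 13).

For non-decreasing $f$ such a bound is elementary. In general two obstacles arise. Cutting a set can raise its cost by an arbitrary factor, and the optima of the subproblems in a recursion can add up to much more than the original optimum. We overcome them by recursing on contractions of $f$, along cuts that are cheap enough to be paid once for every final part on their smaller side.

The guarantee for complete graphs is optimal up to a factor $O(\sqrt{\log n})$, even for randomized algorithms and matroid rank functions (Theorem 6). Polynomial hardness also holds without an oracle: for matroid rank functions given by circuits, the factor $n^{1/4-\varepsilon}$ is NP-hard (Theorem 7).

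For the second question we regard the $\beta$-approximation as a subroutine for the given $f$ and $B$. We show that the two-phase algorithm has ratio $O(\beta(\alpha+(\alpha n)^{1/3}))$ for every non-negative submodular function (Theorem 15). The exponent $1/3$ cannot be improved. The factor $n^{1/3-\varepsilon}$ is NP-hard even when optimal solutions of both relaxations are known (Theorem 16). Moreover, a factor $\Omega(n^{1/3}/\log n)$ is unavoidable on complete multipartite graphs, even if both subroutines may be called on polynomially many node subsets, with $\alpha=1$ and any fixed $\beta>1$ (Theorem 18).

Several tools come from earlier work. Finding cuts by minimizing against random weights, and the pattern of the proof of Theorem 6, are from [8,9]. We also use the principal partitions of Narayanan [14] and a matroid construction of Balcan and Harvey [15]. The idea of replacing an oracle by list decoding is due to Dobzinski and Vondrák [16].

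**Outline.** Section 2 collects the properties of submodular functions that we need. Section 3 contains the lower bounds and the algorithm for complete graphs. General graphs and the two-phase algorithm are treated in Section 4. Section 5 proves the lower bound for methods that use the two relaxations as subroutines.

## 2. Submodular functions

### 2.1. Definitions and examples

A function $f\colon2^X\to\mathbb R$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq X$. We always assume $f(\emptyset)=0$. For non-negative $f$ this is no restriction, since lowering $f(\emptyset)$ preserves submodularity and does not change the cost of a partition. Submodular functions can be minimized in polynomial time [17].

For a family $\mathcal P$ of disjoint sets let $f(\mathcal P)=\sum_{P\in\mathcal P}f(P)$. Its *excess* is
$$\mathrm{ex}_f(\mathcal P)=f(\mathcal P)-f\Big(\bigcup\mathcal P\Big).$$
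We omit the index when $f$ is clear. A partition is *bounded* if all its parts have at most $B$ nodes, and $\Phi(X,f)$ denotes the least excess of a bounded partition of $X$. Our algorithm for complete graphs approximates the excess. For non-negative $f$ this is stronger than approximating the cost, and it remains meaningful when $f$ takes negative values.

*Hypergraph partitioning:* Let $-f(S)$ be the number of hyperedges contained in $S$. The excess of a partition is the number of hyperedges that it cuts.

*Entropy:* Let $f(S)$ be the joint entropy of a set $S$ of random variables. The excess is the total correlation between the parts.

*Matroid rank functions:* These are the integer-valued, non-decreasing submodular functions with $0\le f(S)\le|S|$. All our lower bounds use them.

### 2.2. Basic properties

In the first two propositions, $f$ is any real-valued submodular function.

**Proposition 1.** *The excess of a family of disjoint sets is non-negative. It does not increase when two members are merged, or when a member is replaced by a subset. In particular, $\Phi(Y,f)\le\Phi(X,f)$ for $Y\subseteq X$.*

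**Proof.** For disjoint sets we have $f(P\cup Q)\le f(P)+f(Q)$, which gives the first two claims. Let $P'\subseteq P$, and let $Y$ be the union of the members other than $P$. Submodularity gives $f(P')-f(P'\cup Y)\le f(P)-f(P\cup Y)$, which is the third claim. □

A bounded partition of an $m$-set is *compact* if no two parts can be merged within the bound. By Proposition 1 we can make any bounded partition compact at no cost. A compact partition has at most one part of size at most $B/2$. It has a single part if $m\le B$, and at most $3m/B$ parts otherwise.

The next proposition drives our recursion. Let $\mathcal K=(K_1,\dots,K_\ell)$ be an ordered partition of $X$, and write $K_{<j}=K_1\cup\dots\cup K_{j-1}$. The *contractions along $\mathcal K$* are the submodular functions
$$f_j(S)=f(S\cup K_{<j})-f(K_{<j}),\qquad S\subseteq K_j .$$
Let $u_j=f(K_j)-f_j(K_j)$. Then $u_1=0$, $u_j\ge0$, and $\sum_ju_j=\mathrm{ex}_f(\mathcal K)$.

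**Proposition 2.** *We have $\sum_j\Phi(K_j,f_j)\le\Phi(X,f)$. Moreover, if $\mathcal P_j$ is a partition of $K_j$ for every $j$, then*
$$\mathrm{ex}_f(\mathcal P_1\cup\dots\cup\mathcal P_\ell)\le\sum_j\big(\mathrm{ex}_{f_j}(\mathcal P_j)+|\mathcal P_j|\,u_j\big).$$

**Proof.** Note that $\sum_jf_j(K_j)=f(X)$. For any set $R$, submodularity gives $f_j(R\cap K_j)\le f(R\cap K_{\le j})-f(R\cap K_{<j})$. Hence $\sum_jf_j(R\cap K_j)\le f(R)$. Summing over the parts $R$ of an optimal bounded partition proves the first claim.

For $P\subseteq K_j$, Proposition 1 yields $f(P)-f_j(P)=\mathrm{ex}_f(\{P,K_{<j}\})\le u_j$. Summing over all $P\in\mathcal P_j$ and all $j$ proves the second claim. □

We also need three known facts. The first is Dinkelbach's method [18]. Proofs of the first and third are included in the Appendix.

**Proposition 3.** *Let $c$ be non-negative and submodular on $X$, let $A\subseteq X$, and let $w(S)=w_0+\sum_{v\in S}w_v$ have polynomially bounded integer coefficients. Among the sets $S\supseteq A$ with $w(S)>0$, one that minimizes $c(S)/w(S)$ can be found in polynomial time.*

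**Proposition 4** ([14]; see also [13])**.** *For a submodular function $f$ on $X$, one can compute in polynomial time a list of partitions of $X$ that contains, for every real $\lambda$, a minimizer of $f(\mathcal P)-\lambda|\mathcal P|$ over all partitions into non-empty sets.*

For the third fact, let $\mathcal A$ be a family of subsets of $V$ with integer *budgets* $b_A$. For $J\subseteq\mathcal A$ put
$$\gamma(J)=\Big|\bigcup J\Big|-\sum_{A\in J}(|A|-b_A).$$

**Proposition 5** ([15])**.** *Let $r,\tau$ be positive integers such that $\gamma(J)\ge r|J|/\tau$ whenever $|J|\le2\tau$. Then*
$$f(S)=\min\Big\{r,\ \min_{J\subseteq\mathcal A,\ |J|\le\tau}\Big(\big|S\setminus\textstyle\bigcup J\big|+\gamma(J)\Big)\Big\}\tag{1}$$
*is a matroid rank function, and $f(A)\le b_A$ for all $A\in\mathcal A$.*

By (1), a set $I$ with $|I|\le r$ is independent if and only if $|I\cap\bigcup J|\le\gamma(J)$ for all $J$ with $|J|\le\tau$.

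Finally, we use the following Chernoff bound [19]. If $Y$ is a sum of independent $0/1$ variables and $h\ge6\,\mathbb E Y$, then $\Pr[Y\ge h]\le2^{-h}$.

## 3. Complete graphs

We first show that no constant factor is possible for $\mathrm{PCliq}(K_V,f,B)$. We then give an algorithm that nearly meets the oracle lower bound.

### 3.1. Lower bounds

**Theorem 6.** *Every randomized algorithm for $\mathrm{PCliq}(K_V,f,B)$ that makes polynomially many value queries has expected approximation ratio $\Omega(\sqrt{n/\log n})$, even for matroid rank functions.*

**Proof.** Suppose that the algorithm makes at most $n^c$ queries, where $c\ge1$. For large $k$ let $\lambda=\lceil c\log_2k\rceil$, $B=\lambda k$ and $n=Bk$. Arrange the nodes in $B$ groups of $k$ nodes. Distribute each group over sets $R_1,\dots,R_k$ by an independent uniformly random bijection. Consider the matroid rank functions
$$f_0(S)=\min\{B,|S|\},\qquad f(S)=\min\Big\{B,\sum_i\min\{|S\cap R_i|,6\lambda\}\Big\}.$$
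Fix $S$ and a subset $S'\subseteq S$ of size $f_0(S)$. Each $|S'\cap R_i|$ has mean at most $\lambda$. With probability at least $1-k2^{-6\lambda}$ all these numbers are at most $6\lambda$, and then $f(S)=f_0(S)$.

Fix the random choices of the algorithm and run it on $f_0$. Its queries and output parts form at most $n^c+n\le2k^{3c}$ sets. With probability $1-o(1)$, the functions $f$ and $f_0$ agree on all of them. In that case the run on $f$ is identical and its output costs $n$. Hence for some choice of $f$ the expected cost is $(1-o(1))n$. The partition $R_1,\dots,R_k$ costs at most $6\lambda k=6n/k$, and $k=\Theta(\sqrt{n/\log n})$. □

**Theorem 7.** *For every $\varepsilon>0$ it is NP-hard to approximate $\mathrm{PCliq}(K_V,f,B)$ within $n^{1/4-\varepsilon}$ when $f$ is a matroid rank function given by a circuit of polynomial size.*

**Proof.** Take a 3-SAT formula with $d$ variables and a sufficiently large prime $q\ge d^{1/\varepsilon}$ that is polynomial in $d$. We may assume $\varepsilon<1/4$. Let $V=\mathbb F_q^2$ and $B=q$. For each satisfying assignment $x\in\{0,1\}^d$ and each $x_0\in\mathbb F_q$, the family $\mathcal A$ contains the curve
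$$\{(u,\ x_0+x_1u+\dots+x_du^d):u\in\mathbb F_q\}.$$
Put $\tau=2\lfloor\sqrt{q/(2d)}\rfloor$ and $r=d\tau^2/2\le q$, and give each curve the budget $2d\tau$.

Two curves share at most $d$ points. Adding a curve to $J$ therefore raises $\gamma(J)$ by at least $2d\tau-d|J|$. It follows that $\gamma(J)\ge d\tau|J|$ for $|J|\le2\tau$. Let $f$ be the rank function (1).

If the formula is satisfiable, the $q$ curves of one assignment partition $V$ at cost at most $2d\tau q$. Otherwise $f(S)=\min\{r,|S|\}$, and every bounded partition costs at least $rq$. The gap is $\tau/4>n^{1/4-\varepsilon}$.

It remains to evaluate $f$ in polynomial time. By the greedy algorithm, it suffices to test whether a set $I$ with $|I|\le r$ is independent. If it is not, take a minimal $J$ with $|J|\le\tau$ and $|I\cap\bigcup J|>\gamma(J)$. Removing a curve lowers $\gamma(J)$ by at least $d\tau$. So every curve in $J$ contains more than $d\tau=\sqrt{2dr}$ points of $I$.

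The algorithm of Guruswami and Sudan [20] finds, in polynomial time, all polynomials of degree at most $d$ that pass through more than $\sqrt{dr}$ of at most $r$ given points. Checking their coefficients against the formula, we obtain the list $L$ of all curves in $\mathcal A$ with more than $d\tau$ points of $I$. We have $|L|<\tau$, because $\tau$ such curves would cover more than $d\tau^2-d\tau^2/2=r$ points of $I$. Hence $I$ is independent if and only if
$$\Big|I\cup\bigcup J\Big|-(q-2d\tau)|J|\ge|I|\qquad\text{for all }J\subseteq L .$$
The left-hand side is submodular in $J$, so this can be checked in polynomial time. □

### 3.2. A splitting algorithm

In this subsection $f$ is any real-valued submodular function on a set $X$ of size $m$. We write $\Phi=\Phi(X,f)$ and
$$c(S)=f(S)+f(X\setminus S)-f(X).$$
The function $c$ is non-negative, symmetric and submodular. By Proposition 1, $c(T)\le\mathrm{ex}(\mathcal R)$ whenever $T$ is a union of parts of a partition $\mathcal R$ of $X$.

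Our basic step finds a cut that pays a price $\rho$ per node, but for at most $t$ nodes. It derandomizes the sampling idea of [8] by the fourth moment method [21]. Property (iv) lets the contributions of all parts of an optimal partition add up.

**Lemma 8.** *Let $Z\subseteq X$ have size $z\ge2$, and let $t$ be an integer with $1\le t\le z$. For $T\subseteq X$ define*
$$\sigma(T)=\sqrt{\frac{t\,|Z\cap T|\,|Z\setminus T|}{8z^2}} .$$
*In polynomial time we can find a set $S\subseteq X$ and a number $\rho\ge0$ such that*

(i) $1\le|S\cap Z|\le z/2$;

(ii) $c(W\cup S)\le c(W)+\rho\min\{t,|S\setminus W|\}$ *for all* $W\subseteq X$;

(iii) $\rho\,\sigma(T)\le2c(T)$ *for all* $T\subseteq X$;

(iv) $\rho\sum_{R\in\mathcal R}\min\{\sigma(R),\sigma(R)^2\}\le6\,\mathrm{ex}(\mathcal R)$ *for every partition* $\mathcal R$ *of* $X$.

**Proof.** Choose a prime $q\in[2z,4z]$ and identify $Z$ with a subset of $\mathbb F_q$. For each polynomial of degree at most $3$ over $\mathbb F_q$, let $P$ be the set of nodes of $Z$ that it maps into $\{0,\dots,t-1\}$. Define
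$$y_P(T)=|T\cap P|-\frac{|P|\,|T\cap Z|}{z},\qquad w_P(T)=\frac{y_P(T)}{1+|P|/t}.$$
Each $w_P$ is additive, $w_P(X)=0$, and $|w_P(T)|\le\min\{t,|T\cap Z|\}$.

For a uniformly random polynomial, the events $v\in P$ are 4-wise independent with probability $p=t/q\in[t/(4z),1/2]$. Thus $\mathbb E|P|\le t/2$ and $\mathbb E|P|^2\le t^2/4+t/2$, which gives
$$\mathbb E(1+|P|/t)\le\tfrac32,\qquad\mathbb E(1+|P|/t)^2\le4.\tag{2}$$
We can write $y_P(T)=\sum_{v\in Z}a_v(\mathbf 1_{v\in P}-p)$ with $a_v=\mathbf 1_{v\in T}-|T\cap Z|/z\in[-1,1]$. Consequently
$$\nu:=\mathbb E\,y_P(T)^2=p(1-p)\frac{|Z\cap T|\,|Z\setminus T|}{z}\ge\sigma(T)^2,\qquad\mathbb E\,y_P(T)^4\le3\nu^2+\nu.\tag{3}$$
Hölder's inequality then yields
$$\mathbb E|y_P(T)|\ge\frac{\nu}{\sqrt{3\nu+1}}\ge\frac12\min\{\sigma(T),\sigma(T)^2\}.\tag{4}$$

Let $\rho$ be the minimum of $c(S)/w_P(S)$ over all pairs $(P,S)$ with $w_P(S)>0$. Such pairs exist by (3), and Proposition 3 finds a best one. By symmetry,
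$$c(T)\ge\rho\,|w_P(T)|\qquad\text{for all }P\text{ and }T.\tag{5}$$
Take a best pair and let $w=w_P$. If $|S\cap Z|>z/2$, replace $S$ by its complement and $w$ by $-w$. Now (i) holds and $c(S)=\rho\,w(S)$. Property (ii) follows from
$$c(W\cup S)-c(W)\le c(S)-c(S\cap W)\le\rho\,w(S)-\rho\,w(S\cap W)=\rho\,w(S\setminus W).$$

By (2) and (3), for each $T$ some $P$ has $|w_P(T)|\ge\sigma(T)/2$. With (5) this proves (iii). By (2) and (4), for each $\mathcal R$ some $P$ has
$$\sum_{R\in\mathcal R}|w_P(R)|\ge\frac13\sum_{R\in\mathcal R}\min\{\sigma(R),\sigma(R)^2\}.$$
Let $T$ be the union of the parts with $w_P(R)>0$. Since $w_P(X)=0$, the value $w_P(T)$ is half the left-hand side. Now (5) and $c(T)\le\mathrm{ex}(\mathcal R)$ prove (iv). □

We next deal with a set that is only slightly too large. Collecting cuts until enough nodes are removed would lose a logarithmic factor. The last step of the following algorithm avoids this loss.

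> **Algorithm 1:** Cutting a set with $B<m\le16B/15$
>
> 1. Let $d=m-B$ and $A=\emptyset$.
> 2. While $|A|<d$, apply Lemma 8 with $Z=X\setminus A$ and $t=d-|A|$, and add the resulting set to $A$.
> 3. Among all $S\supseteq A$ with $|S|\le B$, find one that minimizes $c(S)/(B+1-|S|)$. Return $\{S,X\setminus S\}$.

**Lemma 9.** *Algorithm 1 runs in polynomial time and returns a bounded partition of excess at most $168\sqrt m\,\Phi$.*

**Proof.** We have $d\le m/16$. A compact optimal partition has a part $R$ with $B/2<|R|\le B$. Let $T$ be the smaller of $R$ and $X\setminus R$. Then $d\le|T|\le m/2$ and $c(T)\le\Phi$.

Number the iterations $j=1,\dots,h$, and denote their data by $Z_j,t_j,S_j,\rho_j$. Let $A_j$ be the set $A$ after iteration $j$, and let $s_j=|T\cap Z_j|\ge t_j$. Since $|Z_j\setminus T|\ge7m/16$, we have $\sigma(T)^2\ge t_js_j/(25m)$ in iteration $j$. By (iii),
$$\rho_j\le10\,\Phi\sqrt{\frac{m}{t_js_j}}.\tag{6}$$
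By (i), the loop terminates and $|A_h|\le d+m/2\le9m/16$.

We show that $A_h$ has a cheap superset of moderate size. Let $W_0=T$ if $|T|\le m/4$, and $W_0=\emptyset$ otherwise. Put
$$W_j=W_0\cup A_j,\qquad e_j=\min\{t_j,|S_j\setminus W_{j-1}|\},\qquad E=e_1+\dots+e_h.$$
Then $|W_h|\le13m/16$. We have $t_h\ge e_h$ and $t_j-t_{j+1}\ge e_j$ for $j<h$. Hence
$$t_j\ge e_j+\dots+e_h.\tag{7}$$
We claim that also $s_j\ge E$. If $W_0=T$, then
$$s_j=|T|-|A_{j-1}|+|A_{j-1}\setminus T|\ge t_j+(e_1+\dots+e_{j-1})\ge E.$$
If $W_0=\emptyset$, then $s_j\ge m/4-d\ge d=t_1\ge E$.

By (7) we have $\sum_je_j/\sqrt{t_j}\le2\sqrt E$. Together with (ii), (6) and the claim, this gives
$$c(W_h)\le c(W_0)+\sum_j\rho_je_j\le\Phi+20\sqrt m\,\Phi .$$

The set $W_h$ is a candidate in Step 3, and its denominator is at least $m/8$. No denominator exceeds $m$. Hence the set $S$ found by Proposition 3 satisfies $c(S)\le8c(W_h)\le168\sqrt m\,\Phi$. Finally, $|S|\le B$ and $|X\setminus S|\le m-d=B$. □

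Sets of size up to $2B^2$ are split recursively.

> **Algorithm 2:** Partitioning a set with $m\le2B^2$
>
> 1. If $m\le B$, return $\{X\}$. Otherwise, if $m\le16B/15$, return the output of Algorithm 1.
> 2. Apply Lemma 8 with $Z=X$ and $t=B$. Let $K_1=X\setminus S$ and $K_2=S$, and let $f_1,f_2$ be the contractions along $(K_1,K_2)$.
> 3. Solve $(K_1,f_1)$ and $(K_2,f_2)$ recursively. Make the union of the two partitions compact and return it.

**Lemma 10.** *Algorithm 2 runs in polynomial time and returns a compact bounded partition of excess at most $\kappa\sqrt m\,\Phi$, where $\kappa=28800$.*

**Proof.** There are fewer than $2m$ calls, and every function that occurs has the form $S\mapsto f(S\cup Y)-f(Y)$. So the running time is polynomial. We prove the bound by induction on $m$. By Lemma 9 we may assume $m>16B/15$.

A compact optimal partition has at least $(m-B/2)/B\ge m/(2B)$ parts of size more than $B/2$. Each such part $R$ has $|X\setminus R|>m/16$, and therefore $\sigma(R)^2\ge B^2/(256m)$. Since $m\le2B^2$, it follows that
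$$\min\{\sigma(R),\sigma(R)^2\}\ge\frac{B}{400\sqrt m}.$$
Property (iv) now gives $\rho\le4800\,\Phi/\sqrt m$.

Let $s=|S|\le m/2$. By (ii) with $W=\emptyset$, we have $u_2=c(S)\le\rho\min\{B,s\}$. The partition $\mathcal P_2$ of $S$ is compact, so $|\mathcal P_2|\min\{B,s\}\le3s$. By Proposition 2 and induction, the excess is at most
$$\kappa\sqrt{m-s}\,\big(\Phi(K_1,f_1)+\Phi(K_2,f_2)\big)+3s\rho\le\kappa\Phi\Big(\sqrt{m-s}+\frac{s}{2\sqrt m}\Big)\le\kappa\sqrt m\,\Phi .\qquad\square$$

Larger sets are first reduced by removing many parts at once.

**Lemma 11.** *For any $m$, we can compute in polynomial time a set $W\subseteq X$ with $|W|\le m/2$ and a bounded partition $\mathcal P$ of $X\setminus W$ such that $\mathrm{ex}(\mathcal P\cup\{W\})=O(B)\,\Phi$.*

**Proof.** Call a set *large* if it has more than $2B$ nodes. Let $\lambda>4B\Phi/m$, and let $\mathcal Q$ minimize $f(\mathcal Q)-\lambda|\mathcal Q|$. Comparing $\mathcal Q$ with $\{X\}$ shows $\mathrm{ex}(\mathcal Q)\le\lambda m$.

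Let $W$ be the union of the large parts of $\mathcal Q$. There are at most $|W|/(2B)$ of them, and together they cost at least $f(W)$. An optimal bounded partition of $W$ has at least $|W|/B$ parts and costs at most $f(W)+\Phi$. Substituting it for the large parts cannot improve $\mathcal Q$. Thus $\lambda|W|/(2B)\le\Phi$, and so $|W|\le m/2$.

Let $\lambda$ tend to $4B\Phi/m$. The list in Proposition 4 is finite, so it contains a partition of excess at most $4B\Phi$ whose large parts cover at most $m/2$ nodes. We select the cheapest member $\mathcal Q$ of the list with the latter property, and let $W$ be the union of its large parts.

By Proposition 1, the other parts of $\mathcal Q$ form a partition $\mathcal K$ of $X\setminus W$ of excess at most $4B\Phi$, and also $c(W)\le4B\Phi$. Apply Algorithm 2 to the contractions along $\mathcal K$. Every part of $\mathcal K$ is split into at most six sets. By Proposition 2, the resulting partition $\mathcal P$ satisfies
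$$\mathrm{ex}(\mathcal P\cup\{W\})=\mathrm{ex}(\mathcal P)+c(W)\le\kappa\sqrt{2B}\,\Phi+24B\Phi+4B\Phi.\qquad\square$$

**Theorem 12.** *There is a deterministic polynomial-time algorithm that, for any submodular function $f$ on $n$ nodes with $f(\emptyset)=0$, finds a compact bounded partition of excess $O(\sqrt n)\,\Phi(V,f)$. For non-negative $f$ it is an $O(\sqrt n)$-approximation for $\mathrm{PCliq}(K_V,f,B)$.*

**Proof.** While the current set has $m>2B^2$ nodes, apply Lemma 11 and continue with $W$. Then apply Algorithm 2, and make the result compact.

The excesses of these steps add up. A step on $m$ nodes contributes $O(\sqrt m)\,\Phi(V,f)$, because $B\le\sqrt m$ whenever Lemma 11 is used. The sizes decrease geometrically, so the total is $O(\sqrt n)\,\Phi(V,f)$. The last claim follows since the optimal cost is $f(V)+\Phi(V,f)$. □

## 4. General graphs

From now on $f$ is non-negative and submodular, and $\mathrm{Opt}$ is the optimal value of $\mathrm{PCliq}(G,f,B)$. Let $\mathcal K$ be an $\alpha$-approximate solution of $\mathrm{PCliq}(G,f,\infty)$. Then $\mathrm{ex}(\mathcal K)\le f(\mathcal K)\le\alpha\,\mathrm{Opt}$ and $\Phi(V,f)\le\mathrm{Opt}$.

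> **Algorithm 3:** Imposing the size bound on $\mathcal K$, with an integer parameter $\theta\ge1$
>
> 1. While some $K\in\mathcal K$ has more than $\theta B$ nodes, apply Lemma 11 to the restriction of $f$ to $K$. Output $\mathcal P$ and replace $K$ by $W$.
> 2. Apply Theorem 12 to each contraction along the remaining cliques, and output the resulting parts.

**Theorem 13.** *Let $G$ be any graph and let $f$ be non-negative and submodular. Given an $\alpha$-approximate solution of $\mathrm{PCliq}(G,f,\infty)$, the best output of Algorithm 3 over $\theta=1,\dots,n$ is an $O(\alpha+\sqrt{\alpha n})$-approximate solution of $\mathrm{PCliq}(G,f,B)$.*

**Proof.** Every output part is a subset of an original clique and has at most $B$ nodes.

The sets processed in Step 1 have total size at most $2n$, since each application halves a clique. There are therefore at most $2n/(\theta B)$ applications, and together they increase the cost by $O(n/\theta)\,\mathrm{Opt}$.

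By Proposition 1, the remaining cliques have excess at most $\alpha\,\mathrm{Opt}$. Step 2 splits each of them into at most $3\theta$ parts. By Proposition 2 and Theorem 12, these parts have excess at most $(O(\sqrt n)+3\theta\alpha)\,\mathrm{Opt}$, which also bounds the increase in cost. The ratio is thus $O(\theta\alpha+n/\theta+\sqrt n)$. Take $\theta=\lceil\sqrt{n/\alpha}\rceil$. □

For non-decreasing $f$, the factor $\alpha+\sqrt{2n}$ needs none of this. Splitting the oversized cliques into singletons costs at most $B\cdot\mathrm{Opt}$. Alternatively, they can be cut into at most $2n/B$ bounded parts, each of cost at most $f(V)\le\mathrm{Opt}$.

As an application without monotonicity, suppose that $G$ contains all edges except those between certain terminals. The unbounded problem is then submodular multiway partition, for which Chekuri and Ene [11] gave a 2-approximation.

**Corollary 14.** *For non-negative submodular costs, there is a polynomial-time $O(\sqrt n)$-approximation for partitioning a set into parts that each contain at most $B$ nodes and at most one terminal.*

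We now turn to the *two-phase algorithm* of [7]. It replaces every $K\in\mathcal K$ by a $\beta$-approximate bounded partition of $K$.

**Theorem 15.** *For every graph and every non-negative submodular function, the two-phase algorithm has approximation ratio at most $\beta\,(8\alpha+9(\alpha n)^{1/3})$.*

**Proof.** It suffices to exhibit a bounded refinement of $\mathcal K$ of cost at most $(8\alpha+9(\alpha n)^{1/3})\,\mathrm{Opt}$. Let $\mathcal R=(R_1,\dots,R_k)$ be an optimal solution. The numbers $g_i=\mathrm{ex}(\{R_i,R_{<i}\})$ sum to $\mathrm{ex}(\mathcal R)\le\mathrm{Opt}$. By Proposition 1, splitting a clique $K$ into the sets $K\cap R_i$ increases the cost by
$$\sum_i\mathrm{ex}(\{K\cap R_i,\,K\cap R_{<i}\})\le\sum_{i:\,K\cap R_i\ne\emptyset}g_i.\tag{8}$$
Each $R_i$ meets at most $B$ cliques. Splitting all cliques in this way thus costs at most $(\alpha+B)\,\mathrm{Opt}$. We may therefore assume $B>(\alpha n)^{1/3}$.

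Let $\theta=\lceil\sqrt{n/(\alpha B)}\rceil$. We split the cliques with more than $\theta B$ nodes as above. By (8), this adds at most $n\,\mathrm{Opt}/(\theta B)$.

In every other clique $K$, we scan $K\cap R_1,\dots,K\cap R_k$ and pack these sets into consecutive blocks of size at most $B$. A new block is opened only when necessary. Two consecutive blocks have more than $B$ nodes together, so there are at most $2\theta$ blocks. Each block has the form $K\cap R_{\ge a}\cap R_{\le b}$. As $f$ is non-negative and submodular, its cost is at most $f(K\cap R_{\ge a})+f(K\cap R_{\le b})$.

We claim that for disjoint sets $K_1,\dots,K_\ell$ and arbitrary indices $b_1,\dots,b_\ell$,
$$\sum_jf(K_j\cap R_{\le b_j})\le\sum_jf(K_j)+f(\mathcal R).\tag{9}$$
Renumber the sets so that $0=b_0\le b_1\le\dots\le b_\ell$. Put $Y_j=R_{\le b_j}\cup K_{\le j}$ and $Y_j'=R_{\le b_j}\cup K_{<j}$. Submodularity and non-negativity give
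$$f(K_j\cap R_{\le b_j})\le f(K_j)+f(Y'_j)-f(Y_j),\qquad f(Y_j')\le f(Y_{j-1})+\sum_{b_{j-1}<i\le b_j}f(R_i).$$
Summing over $j$ proves (9), since $f(Y_0)=0$ and $f(Y_\ell)\ge0$. The same inequality holds for the sets $R_{\ge a_j}$, by reversing the order of $\mathcal R$.

Apply both inequalities to the $h$-th blocks of all cliques, for each $h\le2\theta$. The whole refinement then costs at most
$$\Big(4\theta(\alpha+1)+\frac{n}{\theta B}\Big)\mathrm{Opt}\le\Big(8\alpha+9\sqrt{\alpha n/B}\Big)\mathrm{Opt}\le\big(8\alpha+9(\alpha n)^{1/3}\big)\mathrm{Opt}.\qquad\square$$

Example 1 in the Appendix shows that the term $(\alpha n)^{1/3}$ is necessary for this algorithm. The next theorem shows that other efficient methods do not achieve a smaller exponent unless P = NP.

**Theorem 16.** *For every $\varepsilon>0$ it is NP-hard to approximate $\mathrm{PCliq}(G,f,B)$ within $n^{1/3-\varepsilon}$. This holds even if an optimal solution of $\mathrm{PCliq}(G,f,\infty)$ is given, and $f$ is an explicit matroid rank function for which $\mathrm{PCliq}(K_X,f,B)$ can be solved in polynomial time for every $X\subseteq V$.*

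**Proof.** Let $H$ be a graph on $B$ nodes. Arrange $n=B^3$ nodes in $B$ rows and $L=B^2$ columns. In $G$, each row is a clique, each column is a copy of $H$, and there are no other edges. Every clique then lies in a row or in a column. Let $f(S)$ be the minimum of $B$ and the number of columns that meet $S$.

A set of at most $B$ nodes pays one unit for each column it meets. So the partition of $X$ by columns is optimal for $\mathrm{PCliq}(K_X,f,B)$.

Consider any clique partition of $G$, and suppose that exactly $h$ columns contain one of its cliques of size at least two. The nodes in the other columns are covered by cliques within rows. The cost is therefore at least
$$h+B\min\{B,L-h\}\ge\min\{L,B^2\}.\tag{10}$$
The partition into rows costs $B^2$, so it is optimal for $\mathrm{PCliq}(G,f,\infty)$.

The cost of a bounded clique partition is the sum, over all columns, of the number of cliques meeting that column. Thus a solution of cost $C$ yields a partition of $H$ into at most $C/L$ cliques. Conversely, a partition of $H$ into $k$ cliques yields a solution of cost $kL$. The reduction preserves approximation ratios, and the minimum number of cliques partitioning $H$ is NP-hard to approximate within $B^{1-3\varepsilon}=n^{1/3-\varepsilon}$ [1]. □

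## 5. Complete multipartite graphs

In Theorem 16 the difficulty sits in induced subgraphs on which the unbounded problem is itself hard. We now show that the exponent $1/3$ persists when both relaxations can be solved on every subset, and the graph is complete multipartite.

Fix $\beta>1$. A *black-box algorithm* may submit any set $X\subseteq V$. It receives the value $f(X)$, an optimal solution of $\mathrm{PCliq}(G[X],f,\infty)$, and a $\beta$-approximate solution of $\mathrm{PCliq}(K_X,f,B)$. It may be randomized, and only the number of its queries is limited, say by $n^c$ with $c\ge1$.

### 5.1. The construction

Let $B$ be large, $N=B^2$ and $n=B^3$. The nodes form $B$ *groups*, each consisting of $B$ *columns* of $B$ nodes. Two nodes are adjacent if they lie in different columns. Distribute each group over *hidden parts* $R_1,\dots,R_N$ by an independent uniformly random bijection. Every hidden part is a clique of size $B$. Put
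$$D=\lceil(c+2)\log_2n\rceil,\qquad a=\lceil\beta D/(\beta-1)\rceil>D.$$
Let $\mathcal A$ consist of the columns, with budget $a$, and the hidden parts, with budget $6a$. For $J\subseteq\mathcal A$ let $\delta(J)$ be the number of nodes covered twice by $J$. Then $\gamma(J)=\sum_{A\in J}b_A-\delta(J)$.

With probability $1-o(1)$ we have
$$\delta(J)\le D|J|\qquad\text{whenever }|J|\le2B.\tag{11}$$
Indeed, fix $x$ columns and the indices of $y$ hidden parts, where $1\le s=x+y\le2B$. The probability that $\delta(J)\ge Ds$ is at most
$$\binom{xB}{Ds}\Big(\frac yN\Big)^{Ds}\le\Big(\frac{3xy}{BDs}\Big)^{Ds}\le2^{-Ds},$$
and there are at most $(2N)^s$ such choices.

We condition on (11). Proposition 5 then applies with $r=\tau=B$, and we let $f$ be the rank function (1). The hidden parts show that $\mathrm{Opt}\le6aN$.

### 5.2. Answers that reveal nothing

Fix an order of the columns and an order of the nodes in each column. For $X\subseteq V$, let $X^+$ be the union of the $B$ columns that contain the most nodes of $X$, with ties broken by the order. Let $X^-$ be obtained from $X$ by keeping only its first $a$ nodes in each column, or all of them if there are fewer. We call $X$ *typical* if
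$$|R_i\cap X^+|\le D\quad\text{and}\quad|R_i\cap X^-|\le6a\qquad\text{for all }i.$$
Before conditioning, these quantities are sums of independent $0/1$ variables with means $1$ and at most $a$. Hence, also after conditioning, a fixed set fails to be typical with probability $O(N2^{-D})$.

The $j$-th *layer* of $X$ consists of the $j$-th node of $X$ in each column that has one.

**Lemma 17.** *If (11) holds and $X$ is typical, then*

(i) $f(X)=\min\{B,|X^-|\}$;

(ii) *the layers of $X$ form an optimal solution of* $\mathrm{PCliq}(G[X],f,\infty)$;

(iii) *the partition of $X$ by columns is a $\beta$-approximate solution of* $\mathrm{PCliq}(K_X,f,B)$.

**Proof.** We first show that every $I\subseteq X^+$ with $|I|\le B$ and at most $a$ nodes per column is independent. Let $|J|\le B$. Divide $J$ into the columns $J_1$ inside $X^+$, the other columns $J_2$, and the hidden parts $J_3$. Typicality and (11) give $\delta(J)\le D|J_3|+D(|J_2|+|J_3|)$. Therefore
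$$\gamma(J)\ge a|J_1|+(6a-2D)|J_3|\ge a|J_1|+D|J_3|\ge\Big|I\cap\bigcup J\Big|,$$
as required.

(i) The set $X$ contains such a set $I$ of size $\min\{B,|X^-|\}$. If $X$ meets at least $B$ columns, take one node of $X$ from each column of $X^+$. Otherwise $X^-\subseteq X^+$, and we take a subset of $X^-$. For the reverse inequality we may assume $|X^-|<B$. In (1), choose $J$ to be the columns with at least $a$ nodes of $X$. This gives $f(X)\le|X^-|$.

(ii) Every clique inside $X^+$ is independent in the matroid. Since $f$ is non-decreasing, every clique partition of $X$ costs at least $|X\cap X^+|$. A layer $Y$ costs at most $\min\{B,|Y|\}=|Y\cap X^+|$. So the layers attain the lower bound.

(iii) The partition by columns costs at most $|X^-|$. Let $I\subseteq X^-$ with $|I|\le B$. Every $A\in\mathcal A$ contains at most $b_A$ nodes of $I$. For $|J|\le B$, (11) gives
$$\gamma(J)\ge\Big(1-\frac Da\Big)\sum_{A\in J}b_A\ge\frac1\beta\Big|I\cap\bigcup J\Big|.$$
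Thus $f(I)\ge|I|/\beta$, and every bounded partition of $X$ costs at least $|X^-|/\beta$. □

**Theorem 18.** *For every fixed $\beta>1$, every black-box algorithm with polynomially many queries has expected approximation ratio $\Omega(n^{1/3}/\log n)$ for $\mathrm{PCliq}(G,f,B)$. This holds even if $G$ is complete multipartite and $f$ is a matroid rank function.*

**Proof.** Let the subroutines return the partitions of Lemma 17 on typical sets, and optimal solutions on all other sets. These are valid answers.

The three answers in Lemma 17 do not depend on the hidden parts. Fix the random choices of the algorithm and run it with these answers to all queries. Its queries and output cliques form at most $n^c+n$ fixed sets. All of them are typical with probability $1-O(n^cN2^{-D})=1-o(1)$.

In that case the run on the actual instance is the same. By Lemma 17(i), each output clique costs as much as its size, so the total cost is $n$. Hence on some instance the expected ratio is at least $(1-o(1))\,n/(6aN)=\Omega(n^{1/3}/\log n)$. □

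## 6. Conclusion

For non-negative submodular costs, a constant-factor solution of the unbounded clique partitioning problem can always be converted into an $O(\sqrt n)$-approximate solution of the bounded one. A constant-factor subroutine for complete graphs lowers this to $O(n^{1/3})$, and the two-phase algorithm of Correa and Megow attains that bound. Both exponents are optimal in the respective oracle models.

Three questions remain. On complete graphs a factor $\sqrt{\log n}$ separates Theorems 6 and 12. For functions given by circuits, the best exponent lies between $1/4$ and $1/2$, unless P = NP. Finally, we do not know whether the term $\sqrt{\alpha n}$ in Theorem 13 can be replaced by $\sqrt n$, as it can for non-decreasing costs.

## Appendix

### A.1. Proofs of Propositions 3 and 5

**Proof of Proposition 3.** Start with a set $S_0\supseteq A$ that maximizes $w$. Given $S_i$, let $\rho_i=c(S_i)/w(S_i)$ and minimize $c(S)-\rho_iw(S)$ over $S\supseteq A$. If the minimum is $0$, then $S_i$ is optimal. Otherwise the minimizer $S_{i+1}$ has $w(S_{i+1})>0$ and $\rho_{i+1}<\rho_i$. For $i\ge1$ we then have
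$$c(S_{i+1})-\rho_iw(S_{i+1})<c(S_i)-\rho_iw(S_i),$$
$$c(S_{i+1})-\rho_{i-1}w(S_{i+1})\ge c(S_i)-\rho_{i-1}w(S_i).$$
Subtracting gives $w(S_{i+1})<w(S_i)$. Since $w$ takes polynomially many values, the number of iterations is polynomial. □

**Proof of Proposition 5.** The function $f$ is integer-valued and non-decreasing. It is non-negative because $\gamma(J)\ge0$ for $|J|\le\tau$. The choices $J=\emptyset$ and $J=\{A\}$ give $f(S)\le|S|$ and $f(A)\le b_A$.

The expression minimized in (1) equals
$$h(S,J)=\Big|S\cup\bigcup J\Big|-\sum_{A\in J}(|A|-b_A).$$
This is a coverage function minus an additive one, so it is submodular in the pair $(S,J)$.

Let $S,T\subseteq V$. If $f(S)=r$ or $f(T)=r$, the submodular inequality follows from monotonicity. Otherwise choose minimizers $J$ and $J'$ for $S$ and $T$. Then
$$f(S)+f(T)\ge h(S\cup T,J\cup J')+h(S\cap T,J\cap J').$$
The last term is at least $f(S\cap T)$. The first term is at least $f(S\cup T)$ by definition if $|J\cup J'|\le\tau$. Otherwise it is at least $\gamma(J\cup J')\ge r\ge f(S\cup T)$. □

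### A.2. A tight example for the two-phase algorithm

**Example 1.** Let $\alpha$ be an integer dividing $B$. Take the construction of Theorem 16 with a complete graph $H$ and $L=B^2/\alpha$ columns, so that $n=B^3/\alpha$.

- *The rows are $\alpha$-approximate.* They cost $B^2=\alpha L$, and by (10) every clique partition costs at least $L$.
- *The bounded optimum is $L$.* The columns are cliques of size $B$ and cost $1$ each.
- *Every bounded refinement of the rows costs $BL$.* A subset of a row with at most $B$ nodes costs as much as its size.

The two-phase algorithm started from the rows therefore has ratio $B=(\alpha n)^{1/3}$, even with $\beta=1$.
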